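\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hfill$\blacksquare$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\F}{\mathrm{F}}

\title{\LARGE\bf Network Inference from Unknown Local Dynamics:\\ A Sharp Threshold on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many snapshots are needed to recover a random $d$-regular network on $N$ nodes, for fixed $d\ge3$, when the dynamics behind them is unknown. Each of $M=O(\log N)$ topics starts from i.i.d.\ opinions and evolves for a bounded number of rounds under its own update rule. The rule is shared by all agents and treats neighbors symmetrically, but it may be nonlinear, random, or switched. Opinions are recorded on a finite scale, or are real numbers with a regular joint density. We prove that recovery is governed by one quantity, the sum of the total correlations of the snapshots. If this sum exceeds the entropy of the network by a fixed factor, an estimator that does not know the rules recovers all but $o(N)$ edges. If it falls short by a fixed factor, no estimator correlates with the network, even when the rules are known. The result covers consensus with random link failures, noisy or quantized gossip, and dynamics that leave almost all pairs of opinions independent. The estimator is an exhaustive search and is not claimed to be efficient.
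\end{abstract}

\section{INTRODUCTION}

In many networked systems the states of the agents are easy to record, while the links between them are not. Opinions in a community are a standard example. They are commonly modeled by consensus dynamics, in deterministic, switched, or randomized form~\cite{JLM,Boyd}. Often each process is seen only once, at an unknown stage of its evolution, and the network has to be inferred from a collection of unrelated snapshots.

Segarra, Schaub, and Jadbabaie~\cite{SSJ} posed this problem for linear consensus with unknown durations and rates. They showed that, as the number $M$ of snapshots grows, the sample covariance reveals the Laplacian eigenvectors and their order. They left three questions open: how large $M$ must be for a given kind of topology, how to treat non-deterministic dynamics such as switched systems, and how to exploit a random network prior.

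The methods of~\cite{SSJ}, of its sequel~\cite{Zhu}, and of the spectral template literature~\cite{Templates,LogSpecT} need the covariance to commute with a matrix describing the network. Under link failures or nonlinear coupling it need not do so, and for general dynamics the covariance may be uninformative. In graphical model selection, necessary and sufficient sample sizes are known for specific Markov families, in some cases up to a constant factor~\cite{SW,MVL}. The closest sharp results concern a graph hidden in a complete graph in which every pair of nodes supplies its own independent observation~\cite{DWXY,HouLiu}. There, as in sparse regression~\cite{RXZ}, recovery can jump from nothing to almost everything. Snapshots provide neither a Markov property nor independent observations of pairs.

In this paper we assume no functional form for the dynamics. We require that it be local, of bounded duration, and the same for all agents, and that the recorded opinions be finite-valued or have a regular density. Under these assumptions we answer the three questions of~\cite{SSJ}, in the information-theoretic sense, for random regular graphs. Each snapshot contributes its total correlation. To leading order these contributions add up without redundancy until they reach the entropy of the network, and at that point the network passes from invisible to almost entirely recoverable. Not knowing the dynamics does not move this threshold, even if every topic follows a different rule. The statement is an analogue of the universal channel coding theorem~\cite{CK}, with the network as the message. We are not aware of an earlier sharp threshold for network inference in which the dynamics is arbitrary and unknown.

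Section~\ref{S:prelim} collects the tools, and Section~\ref{S:problem} states the problem and the theorem. Section~\ref{S:main} shows that information accumulates until nearby pairs can be guessed (Section~\ref{Ss:add}), that guessing a few such pairs exhausts the entropy of the network (Section~\ref{Ss:zeroone}), and that the law of a snapshot nearly determines the network (Section~\ref{Ss:ident}). The estimator is built in Section~\ref{Ss:recover}. Examples follow in Section~\ref{S:examples}, and open problems in Section~\ref{S:concl}.

\noindent{\bf Notation:} Logarithms are natural and $[q]=\{1,\dots,q\}$. We write $H$ for entropy (differential entropy for real variables) and $I$ for mutual information. The restriction of a vector $\y$ to a set $U$ is $\y_U$. A \emph{$p$-subset} of a set contains each element independently with probability $p$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one.

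\section{PRELIMINARIES}\label{S:prelim}

{\bf Networks.} Fix $d\ge3$ and let $dN$ be even. Give each node in $[N]$ a set of $d$ half-edges, and pair all half-edges by a uniformly random perfect matching $\omega$. This yields a $d$-regular multigraph $G$ with adjacency matrix $\A$. With probability bounded away from zero $G$ is simple, and conditionally on this it is a uniform simple $d$-regular graph~\cite{Wormald}. There are $(dN-1)!!$ pairings, and each multigraph arises from between $1$ and $(d!)^N$ of them. Hence every outcome satisfies
\begin{equation}\label{E:prior}
-\log\Prob(G)=\tfrac d2N\log N+O(N),
\end{equation}
and the same formula gives $H(G)$.

Let $B_j(a)$ be the multigraph induced by the nodes within distance $j$ of $a$. For $\ell\ge1$, let $\D_\ell=\D_\ell(G)$ be the set of ordered pairs at distance exactly $\ell$, so that $|\D_\ell|\le n_\ell:=Nd(d-1)^{\ell-1}$. We write $\mathcal N_G(a)$ for the set of nodes at distance one from $a$, and $\Delta(G,G')$ for the number of edges, with multiplicity, in which two graphs differ.

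Put $D=\lceil\log\log N\rceil$, and call a node $a$ \emph{good} if $B_{3D+1}(a)$ is a tree. Exposing this ball one pair at a time shows that $a$ fails to be good with probability at most $d^{O(D)}/N$. In particular, w.h.p.\ at most $\sqrt N$ nodes are not good.

{\bf Local dynamics.} Attach to the nodes independent uniform labels $\xi_a\in[0,1]$. A \emph{rule} of radius $r$ is a measurable, isomorphism-invariant function $\phi$ of a rooted labeled ball of radius $r$. It generates the \emph{snapshot}
\begin{equation}\label{E:rule}
y_a=\phi\big(B_r(a),a,(\xi_b)_{b\in B_r(a)}\big),\qquad a\in[N],
\end{equation}
whose law given $G$ is denoted by $\mu_{G,\phi}$.

This covers, with $r=T+1$, every $T$-round protocol with i.i.d.\ initial opinions in which all agents apply the same update and treat their neighbors symmetrically. The update may change from round to round and may use independent randomness at nodes and links. To produce link randomness, a node ranks its neighbors by one part of their labels and allots to each a separate part of its own label.

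Throughout, $r$ is fixed and $m$ is an upper bound on the size of a ball of radius $2r$. Changing one label alters at most $m$ entries of a snapshot. Snapshots generated on $G$ and $G'$ from the same labels differ in $O(\Delta(G,G'))$ entries.

{\bf Entropy and Hamming distance.} Fix $q\ge2$. Let $\psi(\delta)$ be the maximum of $-x\log x-(1-x)\log(1-x)+x\log q$ over $0\le x\le\min(\delta,1)$. This function is concave, nondecreasing, and continuous, with $\psi(0)=0$. If two random arrays $Z,Z'\in[q]^n$ differ in at most $\delta n$ entries on average, Fano's inequality gives
\begin{equation}\label{E:fano}
H(Z|Z')\le\textstyle\sum_iH(Z_i|Z_i')\le n\psi(\delta).
\end{equation}
In particular, a Hamming ball of radius $\delta n$ has at most $e^{n\psi(\delta)}$ points. Next, if $X,X'\in[q]$ and the laws of $(X,Z)$ and $(X',Z')$ are within $\delta$ in total variation, then
\begin{equation}\label{E:tv}
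|H(X|Z)-H(X'|Z')|\le\psi(\delta).
\end{equation}
To see this, couple the pairs optimally and condition on whether they agree.

For laws on a product of $n$ spaces, $W(\mu,\mu')$ denotes the least expected Hamming distance over all couplings. If $\mu$ is a product measure, Marton's inequality~\cite{Marton,BLM} states that
\begin{equation}\label{E:marton}
W(\mu,\mu')\le\sqrt{n\,\mathrm{KL}(\mu'\|\mu)/2}.
\end{equation}

Finally, we use the chain rule in a random order, as in~\cite{AP}. Let $t_1,\dots,t_N$ be i.i.d.\ uniform on $[0,1]$ and put $U_a=\{b:t_b<t_a\}$. For almost every $t$,
\begin{equation}\label{E:chain}
H(\y)=\textstyle\sum_aH(y_a|\y_{U_a}).
\end{equation}
Given $t_a=p$, the set $U_a$ is a $p$-subset of the other nodes. The \emph{total correlation} of $\y\sim\mu$ is $\TC(\mu):=\sum_aH(y_a)-H(\y)$.

\section{PROBLEM FORMULATION}\label{S:problem}

Picture a community that is polled once about $M$ topics. On one topic people have been averaging their views, on another copying a random friend, and on a third listening only to those who nearly agree with them. The pollster knows neither these mechanisms nor how long they have been running.

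Formally, we observe $\Y=(\y_1,\dots,\y_M)$ with $M\le C_0\log N$. The snapshot $\y_k$ is generated on $G$ by a rule $\phi_k$ of radius $r$, and the labels are independent across topics and independent of $G$. The rules may depend on $N$ but not on $G$. Durations or rates that are drawn at random for a whole topic, as in the experiments of~\cite{SSJ}, are handled by conditioning on them. We consider two observation models.

\smallskip
\noindent{\bf (F)} All opinions take values in $[q]$.

\noindent{\bf (R)} Opinions are real. For every $k$ and $G$, their fourth moments given $G$ are at most $\kappa$, and $\mu_{G,\phi_k}$ has a positive $C^1$ density $f$ with $\|\nabla\log f(\y)\|\le\kappa(\|\y\|+\sqrt N)$.
\smallskip

The gradient bound is the regularity condition of Polyanskiy and Wu~\cite{PW}. We verify it for several dynamics in Section~\ref{S:examples}. The \emph{information per node} of topic $k$, and of the whole poll, are
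\begin{equation}\label{E:info}
\I_k:=\frac1N\,\E\,\TC(\mu_{G,\phi_k}),\qquad \I:=\sum_{k=1}^M\I_k .
\end{equation}

\begin{theorem}\label{T:main}
\emph{Fix $d\ge3$, $r$, $C_0$, $\epsilon>0$, and either $q$ in model (F) or $\kappa$ in model (R). The following hold uniformly over the rules.}

\emph{(a) $I(G;\Y)=N\min\{\I,\frac d2\log N\}+o(N\log N)$.}

\emph{(b) There is a randomized estimator $\hat G(\Y)$, which depends on the fixed constants but not on the rules, such that $\Delta(\hat G,G)/N\to0$ in probability whenever}
\[
\I\ge(1+\epsilon)\tfrac d2\log N .
\]

\emph{(c) If $\I\le(1-\epsilon)\frac d2\log N$, then every nonzero matrix-valued estimator $\hat\A(\Y)$, even one that knows the rules, satisfies}
\[
\frac{\langle\hat\A,\A\rangle}{\|\hat\A\|_\F\|\A\|_\F}\to0\quad\text{\emph{in probability.}}
\]
\end{theorem}
\smallskip

Parts (b) and (c) survive conditioning on an event of probability bounded away from zero. They therefore hold, with the same $\I$, for a uniform simple $d$-regular graph. In case (b), the relative Frobenius error of the estimated Laplacian, which is the criterion used in~\cite{SSJ}, tends to zero.

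\section{TOPOLOGY INFERENCE FROM LOCAL DYNAMICS}\label{S:main}

We work in model (F) until the last part of Section~\ref{Ss:recover}. Appending constant snapshots changes nothing, so we take $M=\lceil C_0\log N\rceil$. All arguments apply to arbitrary sequences of rules and along subsequences of $N$, which gives the uniformity in Theorem~\ref{T:main}.

\subsection{Accumulating information}\label{Ss:add}

Define the matrices $\mathbf Q^\ell$ by $Q^\ell_{ab}=\Prob((a,b)\in\D_\ell\,|\,\Y)$. We call the posterior \emph{diffuse} if $\E\|\mathbf Q^\ell\|_\F^2=o(N)$ for every fixed $\ell\ge1$. This says that the data do not reveal who is near whom.

Under a diffuse posterior, a new snapshot has essentially the entropy of independent opinions. The reason is the following. Hide a random set of opinions and try to predict $y_a$ from the rest. With constant probability everything near $a$ is hidden, and then prediction is impossible. An observer who cannot tell when this has happened cannot predict at all. A related use of random subsets appears in the lower bounds for locally decodable codes of~\cite{KT}.

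\begin{proposition}\label{P:add}
\emph{We have $I(G;\Y)\le N\I+o(N\log N)$. If the posterior is diffuse, then $I(G;\Y)=N\I+o(N\log N)$.}
\end{proposition}
\begin{pf}
The snapshots are independent given $G$, so
\[
I(G;\Y)=\textstyle\sum_k\big[H(\y_k|\y_1,\dots,\y_{k-1})-H(\y_k|G)\big].
\]
Fix $k$, and write $\y=\y_k$ and $\mathcal F=(\y_1,\dots,\y_{k-1})$. The law of $y_a$ given $G$ is the same for all $G$ in which $a$ is good. By \eqref{E:tv}, $H(y_a)=H(y_a|G)+o(1)$. Since $H(\y|\mathcal F)\le\sum_aH(y_a)$, the upper bound follows.

For the lower bound, \eqref{E:chain} gives
\begin{equation}\label{E:area}
H(\y|\mathcal F)=\sum_a\int_0^1H(y_a|\y_U,U,\mathcal F)\,dp,
\end{equation}
where $U$ is an independent $p$-subset of $[N]\setminus\{a\}$. Fix $a$, $\eta>0$, and $p\le1-\eta$. Let $B$ be the node set of $B_{2r}(a)$ without $a$, and put
\[
w=(1-p)^{-|B|}\,\mathbf 1\{B\cap U=\emptyset\}.
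\]
Then $\E[w|G,\Y]=1$. Under the measure $d\Prob'=w\,d\Prob$, the pair $(G,\Y)$ keeps its law, while $U$ becomes a $p$-subset of the nodes at distance more than $2r$ from $a$. The opinions of those nodes use none of the labels that determine $y_a$. Conditioning further on $G$, we obtain
\begin{equation}\label{E:tilt}
H_{\Prob'}(y_a|\y_U,U,\mathcal F)\ge H(y_a|G).
\end{equation}

The law of $(\Y,U)$ under $\Prob'$ has density $\bar w=\E[w|\Y,U]$ with respect to its law under $\Prob$. Let $B'$ be a copy of $B$ that is conditionally independent of it given $\Y$. Averaging over $U$ first,
\[
\E(\bar w-1)^2=\E(1-p)^{-|B\cap B'|}-1\le\eta^{-m}\,\E|B\cap B'| .
\]
By symmetry among the nodes, $\E|B\cap B'|$ equals $N^{-1}\E\|\sum_{\ell=1}^{2r}\mathbf Q^\ell\|_\F^2$, which is $o(1)$. The two laws of $(\Y,U)$ are thus within $o(1)$ in total variation. By \eqref{E:tv} and \eqref{E:tilt}, the integrand in \eqref{E:area} is at least $H(y_a|G)-o(1)$, uniformly in $a$, $k$, and $p\le1-\eta$. Letting $\eta\to0$ finishes the proof.
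\end{pf}

\subsection{From a few pairs to the whole network}\label{Ss:zeroone}

We now show that a posterior which is not diffuse has almost no entropy left. The idea is that what can be learned about $G$ is insensitive to a small rewiring, and that an insensitive statistic cannot favor one part of a random regular graph over another. Locating a threshold by combining symmetry with a conservation law for information is inspired by~\cite{RM}, although the mechanism here is different.

Obtain $\tilde\omega$ from $\omega$ by applying a Poisson number, with mean $dN/D$, of independent uniform transpositions of the half-edges. The resulting graph $\tilde G$ has the same law as $G$, and $\E\,\Delta(G,\tilde G)=O(N/D)=o(N)$.

Sort the ordered pairs of distinct good nodes into \emph{classes} according to the value of $\min\{\mathrm{dist}(a,b),2D+2\}$. For a matrix $\Xi$, let $\bar\Xi_{ab}$ be the average of $\Xi$ over the class of $(a,b)$. A construction is \emph{equivariant} if it commutes with renaming the nodes.

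\begin{lemma}\label{L:homog}
\emph{(i) If a function of $\omega$ changes by at most $L$ under any transposition, its variance is at most $dNL^2$.}

\emph{(ii) Every equivariant matrix $\Xi(G)$ satisfies}
\[
\E\sum_{a\ne b\ \mathrm{good}}(\Xi_{ab}-\bar\Xi_{ab})^2\le\E\|\Xi(G)-\Xi(\tilde G)\|_\F^2 .
\]
\end{lemma}
\begin{pf}
Put $n=dN$. The symmetric group $S_n$ acts transitively on pairings, and hence acts on functions of $\omega$. On the isotypic component of a partition $\lambda$ of $n$, averaging over transpositions is multiplication by $\rho_\lambda=\binom n2^{-1}\sum_{(i,j)\in\lambda}(j-i)$; see~\cite{DS}. Bounding $j-i$ by $j-1$ gives $\rho_\lambda\le(\lambda_1-1)/(n-1)$, so $1-\rho_\lambda\ge(n-\lambda_1)/n$. The spectral gap is therefore at least $1/n$, which proves (i).

Let $\Pi$ be the projection onto the components with $\lambda_1\ge n-D$. The transition operator from $\omega$ to $\tilde\omega$ has eigenvalues $\exp(-n(1-\rho_\lambda)/D)$, and these are below $1/2$ on all the other components. Applying this to each entry,
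\[
\E\|\Xi-\Pi\Xi\|_\F^2\le\E\|\Xi(G)-\Xi(\tilde G)\|_\F^2 .
\]
It remains to show that, for each $\omega$, the matrix $\Pi\Xi$ is constant on every class.

By the branching rule, an irreducible representation with $\lambda_1\ge n-D$ has a nonzero vector fixed by $S_{n-D}$. It is therefore spanned by vectors fixed by conjugates of $S_{n-D}$. Thus $\Pi\Xi_{12}$ is a sum of functions, each of which depends only on the pairs that $\omega$ forms within some set of $D$ half-edges.

Since $\Pi$ commutes with $S_n$, the function $\Pi\Xi_{12}$ inherits the symmetries of $\Xi_{12}$. Average first over permutations of the half-edges within each node. Every summand becomes a function of the multigraph induced on at most $D$ nodes, hence a polynomial in the corresponding entries of $\A$. Then average over node permutations fixing $1$ and $2$, and use equivariance. We find that $\Pi\Xi_{ab}$ is a linear combination, with coefficients independent of $a\ne b$, of sums
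\[
\sum_{v_3,\dots,v_j}\ \prod_{i\le i'}A_{v_iv_{i'}}^{e_{ii'}},\qquad v_1=a,\ v_2=b,\ j\le D+2 .
\]
The $v_i$ are at first required to be distinct, and inclusion--exclusion removes this requirement.

Each such sum factors over the connected components of the pattern $(e_{ii'})$. A component containing neither $v_1$ nor $v_2$ gives a factor independent of $(a,b)$. The other factors depend only on the isomorphism type of the multigraph induced on $B_D(a)\cup B_D(b)$, with $a$ and $b$ marked. For good nodes, the class determines this type.
\end{pf}

\begin{lemma}\label{L:root}
\emph{For fixed $\ell\ge1$, $H(G|\D_\ell)=o(N\log N)$.}
\end{lemma}
\begin{pf}
Choose a maximal set of good nodes at mutual distance more than $D$. Their balls of radius $\lfloor D/2\rfloor$ are disjoint, so there are $O(N/D)$ of them. List all edges at the chosen nodes and at the nodes that are not good. This costs $o(N\log N)$ nats on average. Let $K$ be the graph formed by the listed edges and the pairs in $\D_\ell$. It has bounded degree.

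Let $v$ be a chosen node. Two nodes of $B_{D+1}(v)$ at distance two have a common neighbor in $K$: start at their midpoint and walk $\ell-1$ steps away from both, which is possible because $d\ge3$. Every node of $B_{D+1}(v)$ is reached from $v$ by at most one listed edge followed by such double steps. It is thus within distance $D+1$ of $v$ in $K$.

By maximality, each unlisted edge lies in one of these balls, so its ends are within distance $2D+2$ in $K$. Naming the remaining neighbors of all nodes therefore costs $O(ND)=o(N\log N)$ nats.
\end{pf}

\begin{proposition}\label{P:zeroone}
\emph{Fix $\ell\ge1$ and $\theta,\tau>0$. Let $S\subseteq\D_\ell(G)$ be an equivariant function of $G$ and the labels, with $\E|S|\ge\theta n_\ell$ and $H(S|\Y)\le\tau N\log N$. Then, for every $\eta\in(0,1)$,}
\[
H(G|\Y)\le\big[C(\eta+2^{3/\eta}\tau)+o(1)\big]N\log N,
\]
\emph{where $C$ depends only on $d$, $\ell$, and $\theta$.}
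\end{proposition}
\begin{pf}
\emph{Step 1: decoupling $S$ from the labels.} Let $\xi$ be the array of all $NM$ labels. We have $I(\xi;G,S)\le H(S|G)\le n_\ell\log2$. Apply \eqref{E:marton} conditionally on $(G,S)$. It yields i.i.d.\ uniform labels $\xi'$, independent of $(G,S)$, that differ from $\xi$ in $O(N\sqrt M)$ places on average. By \eqref{E:fano}, the snapshots $\Y'$ generated from $\xi'$ satisfy $H(\Y|\Y')=o(N\log N)$. Hence $H(S|\Y')\le(\tau+o(1))N\log N$.

Call a random set $S\subseteq\D_\ell(G)$ a \emph{selection} if its law given $G$ is equivariant and $(G,S)$ is independent of the labels. Its \emph{cost} is $H(S|\Y)/(N\log N)$, and its \emph{density} is $u(G)=\E[|S|\,|\,G]/n_\ell$. Replacing $\xi$ by $\xi'$, we have a selection with cost at most $\tau+o(1)$ and $\E u\ge\theta$.

\emph{Step 2: enlarging a selection.} Given $(G,\tilde G)$, draw $S$ on $G$ and $\tilde S$ on $\tilde G$ independently, according to the same selection. Then
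\[
S^+=S\cup\big(\tilde S\cap\D_\ell(G)\big)
\]
is again a selection. Generate $\tilde\Y$ on $\tilde G$ from the labels of $\Y$. By \eqref{E:fano},
\begin{align*}
H(S^+|\Y)&\le H(S|\Y)+H(\tilde S|\tilde\Y)+H(\tilde\Y|\Y)+O(N)\\
&=2H(S|\Y)+o(N\log N).
\end{align*}

Let $\Xi_{ab}(G)=\Prob((a,b)\in S|G)$. Since $G$ and $\tilde G$ have the same law,
\[
\E|\tilde S\setminus S|=\E\sum_{a,b}\Xi_{ab}(1-\Xi_{ab})+\tfrac12\E\|\Xi(G)-\Xi(\tilde G)\|_\F^2 .
\]
Apply Lemma~\ref{L:homog}(ii) and keep only the class of pairs at distance $\ell$. On this class, $\Xi(1-\Xi)+(\Xi-\bar\Xi)^2$ has average $\bar\Xi(1-\bar\Xi)$. W.h.p.\ the class has $(1-o(1))n_\ell$ pairs, so that $\bar\Xi=u+o(1)$ there. Moreover, $\E|\D_\ell(\tilde G)\setminus\D_\ell(G)|=o(N)$. The density $u^+$ of $S^+$ therefore satisfies
\[
\E u^+\ge\E u+\tfrac12\E[u(1-u)]-o(1).
\]
Densities are at most one. After fewer than $3/\eta$ enlargements we thus reach a selection with $\E u\ge\theta$, $\E[u(1-u)]\le\eta$, and cost at most $2^{3/\eta}\tau+o(1)$.

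\emph{Step 3: a positive fraction of the graphs.} Let $\mathcal E=\{G:u(G)\ge\theta/2\}$. Then $\Prob(\mathcal E)\ge\theta/2$ and $\E[\mathbf 1_{\mathcal E}(1-u)]\le2\eta/\theta$. Let $G^\circ$ equal $G$ on $\mathcal E$ and a dummy symbol otherwise. To describe $G^\circ$, give $S$ and $\mathbf 1_{\mathcal E}$. On $\mathcal E$, also give each pair of $\D_\ell\setminus S$ at a cost of $2\log N$, and then use Lemma~\ref{L:root}. This shows that
\[
H(G^\circ|\Y)\le h:=\big[C'(\eta+2^{3/\eta}\tau)+o(1)\big]N\log N,
\]
with $C'$ depending only on $d,\ell,\theta$. Put $\chi(G)=\E[-\log\Prob(G|\Y)\,|\,G]$. Since $\E[\mathbf 1_{\mathcal E}\chi]\le H(G^\circ|\Y)$, Markov's inequality shows that the set $\mathcal E'=\{\chi\le4h/\theta\}$ has probability at least $\theta/4$.

\emph{Step 4: all graphs.} Let $G^*$ be a graph in $\mathcal E'$ nearest to $G$. The distance $\Delta(G,G^*)$ vanishes with probability at least $\theta/4$ and has variance $O(N)$ by Lemma~\ref{L:homog}(i). Its mean is therefore $O(\sqrt N)$. Generate $\Y^*$ on $G^*$ from the labels of $\Y$. Then
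\[
H(G|\Y)\le H(G|G^*)+H(\Y^*|\Y)+H(G^*|\Y^*).
\]
The first two terms are $o(N\log N)$. Encoding $G^*$ with the posterior of the original model bounds the third by $\E\chi(G^*)\le4h/\theta$.
\end{pf}

We can now prove two parts of the theorem.
\smallskip

\noindent{\bf Proof of Theorem~\ref{T:main}(a),(c) in model (F):}
Suppose the posterior is not diffuse. Then $\E\|\mathbf Q^\ell\|_\F^2\ge2\theta n_\ell$ along a subsequence, for some $\ell$ and $\theta>0$. The entries of $\mathbf Q^\ell$ sum to at most $n_\ell$, so at most $n_\ell/\theta$ of them reach $\theta$. Consequently, the set
\begin{equation}\label{E:S}
S=\{(a,b)\in\D_\ell:Q^\ell_{ab}\ge\theta\}
\end{equation}
has $H(S|\Y)=O(N)$ and $\E|S|\ge\E\|\mathbf Q^\ell\|_\F^2-\theta n_\ell\ge\theta n_\ell$. Apply Proposition~\ref{P:zeroone}, letting $\tau\to0$ and then $\eta\to0$. It gives $H(G|\Y)=o(N\log N)$ along that subsequence.

Thus every subsequence has a further subsequence along which either the posterior is diffuse or $H(G|\Y)=o(N\log N)$. In both cases, (a) follows from Proposition~\ref{P:add} and \eqref{E:prior}.

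Under the hypothesis of (c), part (a) excludes the second case, so the posterior is diffuse. For any $\Y$-measurable matrix $\mathbf X$ with $\|\mathbf X\|_\F=1$,
\[
\E\sum_{(a,b)\in\D_1}|X_{ab}|\le\E\|\mathbf Q^1\|_\F=o(\sqrt N).
\]
The matrix $\A$ agrees with the indicator of $\D_1$ in the rows of good nodes, and $\|\A\|_\F^2\ge dN$. This proves (c).\hfill$\blacksquare$

\subsection{Identifying the network from the law of a snapshot}\label{Ss:ident}

Small posterior entropy yields a short list of candidate networks, but it does not single out one of them. A different network under a different rule might generate nearly the same data. We now exclude this possibility. The first step is to show that, up to a small error, there are only finitely many rules.

\begin{lemma}\label{L:net}
\emph{For every $\eta>0$ there is a finite set $\Phi_\eta$ of rules, independent of $N$, with the following property. For each rule $\phi$, some $\phi'\in\Phi_\eta$ satisfies $W(\mu_{G,\phi},\mu_{G,\phi'})\le\eta N$ for all $G$.}
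\end{lemma}
\begin{pf}
Draw $z_1,\dots,z_J$ independently and uniformly from $[0,1]$. Let $\phi'$ apply $\phi$ after replacing each label $\xi_a$ by $z_{\lceil J\xi_a\rceil}$. Then $\phi'$ depends only on indices in $[J]$, and there are finitely many such rules.

Pass from $\phi$ to $\phi'$ by replacing the labels one node at a time. At the step for node $a$, hold all other labels fixed. Only the opinions in $B_r(a)$ depend on the label of $a$, and together they take at most $q^m$ values. Let $\delta_a(z)$ be the total variation distance between their conditional laws before and after the step, averaged over the other labels. The step moves the law of the snapshot by at most $m\,\delta_a(z)$ in $W$.

Only labels in $B_{2r}(a)$ are relevant here, and they involve at most $m$ of the $z_i$. Conditionally on these labels and their indices, the other $z_i$ are still i.i.d.\ uniform. Hence $\E\,\delta_a(z)=O(J^{-1/2})$.

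The function $\delta_a$ depends only on the rooted ball $B_{2r}(a)$ and on which of its labels have already been replaced. The number of such cases is bounded in terms of $d$ and $r$. For $J$ large, independently of $\phi$, some choice of $z$ therefore makes $\delta_a(z)\le\eta/m$ in every case. Summing over the $N$ steps proves the lemma.
\end{pf}

Next we need a substitute for the covariance matrix. For a law $\mu$ on $[q]^N$ and $\y\sim\mu$, define $\Gamma_{aa}=0$ and
\begin{equation}\label{E:gamma}
\Gamma_{ab}(\mu)=\frac12\int_0^1p(1-p)\,\E_U I(y_a;y_b|\y_U)\,dp
\end{equation}
for $a\ne b$, where $U$ is a $p$-subset of $[N]\setminus\{a,b\}$. This matrix is symmetric and nonnegative. Unlike the covariance, it detects any local dynamics whose total correlation is of order $N$.

\begin{lemma}\label{L:gamma}
\emph{(i) $\sum_b\Gamma_{ab}^2\le(\log q)^2$ for every $a$.}

\emph{(ii) $\|\Gamma(\mu)-\Gamma(\mu')\|_\F^2\le N\,\psi\big(W(\mu,\mu')/N\big)\log q$.}

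\emph{(iii) If $\mu=\mu_{G,\phi}$ and $0<\eta<1$, then}
\[
\TC(\mu)\le\eta N\log q+2\eta^{-m}\sum_{\mathrm{dist}(a,b)\le2r}\Gamma_{ab}.
\]
\end{lemma}
\begin{pf}
Let $F_a(t)=H(y_a|\y_{U_a})\in[0,\log q]$, as in \eqref{E:chain}. Given $t_a=p$, this depends on $t_b$ only through $\mathbf 1\{t_b<p\}$, whose covariance with $t_b$ is $-p(1-p)/2$. Hence $\Gamma_{ab}=\mathrm{Cov}(F_a,t_b)$ for $b\ne a$. Bessel's inequality gives (i).

For (ii), couple $\y\sim\mu$ and $\y'\sim\mu'$ optimally, and put $\delta=W(\mu,\mu')/N$. Define $F'_a$ from $\y'$, and let $F''_a=H(y_a,y'_a|\y_{U_a},\y'_{U_a})$. The numbers $F_a+H(y'_a|y_a)-F''_a$ are nonnegative. By \eqref{E:chain} and \eqref{E:fano}, their sum is
\[
H(\y)-H(\y,\y')+\textstyle\sum_aH(y'_a|y_a)\le N\psi(\delta).
\]
Therefore $\sum_a|F_a-F''_a|\le2N\psi(\delta)$, and the same holds for $F'$. Bessel's inequality now bounds the left side of (ii) by $\frac1{12}\sum_a\E(F_a-F'_a)^2\le\frac13N\psi(\delta)\log q$.

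For (iii), let $b_1,b_2,\dots$ be the nodes of $B_{2r}(a)$ other than $a$, and let $U$ be a $p$-subset of $[N]\setminus\{a\}$. Since $y_a$ is independent of the opinions outside this ball,
\[
I(y_a;\y_U)=\sum_j\mathbf 1\{b_j\in U\}\,I\big(y_a;y_{b_j}\big|\y_{U\setminus\{b_1,\dots,b_j\}}\big).
\]
The set $U$ avoids $b_1,\dots,b_{j-1}$ with probability at least $(1-p)^{m-1}$. The $j$th term thus has mean at most
\[
p(1-p)^{1-m}\,\E_UI(y_a;y_{b_j}|\y_{U\setminus\{b_j\}}).
\]
Use this for $p\le1-\eta$, and use $I(y_a;\y_U)\le\log q$ for larger $p$. By \eqref{E:chain}, integrating $\E_UI(y_a;\y_U)$ over $p$ and summing over $a$ gives $\TC(\mu)$.
\end{pf}

Some dynamics couple only nodes at even distance. To handle them we need the following variant of the robust asymmetry of random regular graphs (cf.~\cite{GW}).

\begin{lemma}\label{L:asym}
\emph{Fix $\zeta>0$. W.h.p.\ the following holds for every permutation $\pi$ of $[N]$. If all but at most $\zeta N/8$ pairs $(a,b)\in\D_1$ satisfy $(\pi a,\pi^{-1}b)\in\D_1$ and $b\ne\pi a$, then $\pi$ moves at most $\zeta N$ nodes.}
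\end{lemma}
\begin{pf}
Put $\tau=\zeta/8$. Suppose that $\pi$ satisfies the hypothesis and has $j$ cycles, and let $\sigma(a,b)=(\pi a,\pi^{-1}b)$. Split $\D_1$ into maximal runs $e,\sigma e,\sigma^2e,\dots$. At most $\tau N$ runs have a last element, and the others are cycles of $\sigma$. The cycle through $(a,b)$ is at least as long as the cycle of $\pi$ through $a$, whose length we call $k_a$. There are thus at most $\sum_{(a,b)\in\D_1}1/k_a\le dj$ cyclic runs.

The reversal $(a,b)\mapsto(b,a)$ conjugates $\sigma$ to $\sigma^{-1}$, so it permutes the runs. If it maps a run to itself, it acts there as a reflection without a fixed point. It then exchanges two consecutive pairs, so the run contains a pair with $b=\pi a$. At most $\tau N$ runs are of this kind. Up to reversal, there are at most $dj/2+\tau N$ runs.

We now encode $G$. There are at most $2^NN^{N-j}$ choices for $\pi$: mark one node in each cycle and give the images of the others. For each run up to reversal, give one starting pair and the length. Listed in order of their first coordinates, these cost $\log N$ for each second coordinate and $O(N)$ in total for the rest. Loops and multiplicities cost $O(N)$. By \eqref{E:prior}, the graphs so encoded have total probability at most
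\[
\exp\Big(-\big[(\tfrac d2-1)(N-j)-\tau N\big]\log N+O(N)\Big).
\]
If $\pi$ moves more than $\zeta N$ nodes, then $N-j\ge\zeta N/2$ and the bracket is at least $\zeta N/8$. Summing over $j$ completes the proof.
\end{pf}

\begin{proposition}\label{P:ident}
\emph{Fix $c>0$. There are sets $\mathcal T_N$ of graphs, with $\Prob(G\in\mathcal T_N)\to1$, having the following property. For every $\zeta>0$ there is $\delta>0$ such that, for large $N$, all $G,G'\in\mathcal T_N$, and all rules $\phi,\phi'$, the conditions}
\[
\TC(\mu_{G,\phi})\ge cN,\qquad W(\mu_{G,\phi},\mu_{G',\phi'})\le\delta N
\]
\emph{imply $\Delta(G,G')\le\zeta N$.}
\end{proposition}
\begin{pf}
\emph{Step 1: the large entries of $\Gamma$ depend only on distance.} By Lemma~\ref{L:gamma}(iii) there is $\gamma>0$ such that, whenever $\TC(\mu_{G,\phi})\ge cN$, some set of at most $mN$ entries of $\Gamma(\mu_{G,\phi})$ has sum at least $2\gamma mN$. Define $\Xi=\Xi(G,\phi)$ by
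\[
\Xi_{ab}=\max\{\Gamma_{ab}(\mu_{G,\phi})-\gamma,\,0\}.
\]
Then $\TC(\mu_{G,\phi})\ge cN$ implies $\|\Xi\|_\F^2\ge\gamma^2N$. By Lemma~\ref{L:gamma}(i), each row and column of $\Xi$ has at most $s=(\log q)^2/\gamma^2$ nonzero entries. Fix $R$ with $n_{R+1}\ge4sN$. Call a matrix \emph{radial} if it equals $\sum_{\ell=1}^Rc_\ell\mathbf 1_{\D_\ell(G)}$ with $c_\ell\in[0,\log q]$.

For fixed $\phi$, Lemma~\ref{L:gamma}(ii) gives $\E\|\Xi(G,\phi)-\Xi(\tilde G,\phi)\|_\F^2=o(N)$. By Lemma~\ref{L:homog}(ii), the sum of $(\Xi_{ab}-\bar\Xi_{ab})^2$ over all classes has mean $o(N)$.

Suppose that at most $\sqrt N$ nodes are not good. Their rows and columns contribute $o(N)$ to $\|\Xi\|_\F^2$. Every class with distance above $R$ has at least $2sN$ pairs, so $\Xi$ vanishes on at least half of it. By Cauchy--Schwarz, $\sum\Xi_{ab}^2\le2\sum(\Xi_{ab}-\bar\Xi_{ab})^2$ on such a class. Hence the squared distance from $\Xi(G,\phi)$ to the radial matrices is $o(N)$ in probability. By Lemmas~\ref{L:net} and~\ref{L:gamma}(ii), so is its supremum over all rules.

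Let $\mathcal T_N$ consist of the graphs with at most $\sqrt N$ nodes that are not good, for which this supremum is at most $\epsilon_NN$, and for which the conclusion of Lemma~\ref{L:asym} holds with $\zeta=1/i$ for all integers $1\le i\le1/\epsilon_N$. If $\epsilon_N\to0$ slowly enough, then $\Prob(G\in\mathcal T_N)\to1$.

\emph{Step 2: passing to a limit.} If the proposition fails, then along a subsequence there are $G,G'\in\mathcal T_N$ and rules with $\TC\ge cN$, $W=o(N)$, and $\Delta(G,G')>\zeta N$. By Lemma~\ref{L:gamma}(ii), the radial approximations of $\Xi(G,\phi)$ and $\Xi(G',\phi')$ are at squared distance $o(N)$. Pass to a further subsequence along which their coefficients converge, and replace the coefficients by their limits. The limits are not all zero, because $\|\Xi(G,\phi)\|_\F^2\ge\gamma^2N$. Comparing supports, we find nonempty sets $\Lambda,\Lambda'\subseteq[R]$ such that
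\[
\K=\sum_{\ell\in\Lambda}\mathbf 1_{\D_\ell(G)}\quad\text{and}\quad\K'=\sum_{\ell\in\Lambda'}\mathbf 1_{\D_\ell(G')}
\]
differ in $o(N)$ entries. Both are adjacency matrices of bounded degree. For fixed $j$, the powers $\K^{2j}$ and $\K'^{2j}$ therefore agree in all but $o(N)$ rows.

\emph{Step 3: reading off distance one or two.} At a good node, the row of $\K^{2j}$ is the same as on the infinite $d$-regular tree. We recall the harmonic analysis of that tree~\cite{FTN}. Its adjacency operator $\A$ has the symmetric Kesten--McKay spectral measure $\nu$, with support $[-\varrho,\varrho]$ and $\varrho=2\sqrt{d-1}$. Define polynomials $g_\ell$ by
\[
g_\ell(\varrho\cos x)=(d-1)^{-\ell/2}\Big[\cos\ell x+\frac{d-2}d\cos x\,\frac{\sin\ell x}{\sin x}\Big].
\]
The indicator of distance $\ell$ is a positive multiple of $g_\ell(\A)$. For any polynomial $f$, the entries of $f(\A)$ at distance $\ell$ equal $\int fg_\ell\,d\nu$. The formula shows that $g_\ell$ has the parity of $\ell$, that $|g_\ell|<g_\ell(\varrho)$ on $(-\varrho,\varrho)$ for $\ell\ge1$, and that $g_\ell(\varrho)$ is strictly decreasing in $\ell$.

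Write $\K=f(\A)$ on the tree, and let $\nu_j$ be the probability measure proportional to $f^{2j}\nu$. The entries of $\K^{2j}$ at distance $\ell$ are proportional to $\int g_\ell\,d\nu_j$. As $j\to\infty$, the measure $\nu_j$ concentrates at $\varrho$ if $\Lambda$ contains both parities. Otherwise it is symmetric and concentrates at $\pm\varrho$. Thus the integral tends to $g_1(\varrho)$ or to $0$ for $\ell=1$, tends to $g_2(\varrho)$ for $\ell=2$, and is at most $g_3(\varrho)$ for $\ell\ge3$.

For large fixed $j$, the largest off-diagonal entries in a row therefore occupy exactly the sphere of radius one or exactly the sphere of radius two. The same holds for $\K'$. The two spheres have different sizes, so $|\D_\ell(G)\,\triangle\,\D_\ell(G')|=o(N)$ for $\ell=1$ or for $\ell=2$. The case $\ell=1$ contradicts $\Delta(G,G')>\zeta N$.

\emph{Step 4: the case $\ell=2$.} For all but $o(N)$ nodes $v$, the set $\mathcal N_{G'}(v)$ consists of $d$ nodes that are good in $G$ and pairwise at distance two in $G$. In a tree such nodes have a common neighbor, which we call $\pi v$. Then
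\[
\mathcal N_{G'}(v)=\mathcal N_G(\pi v).
\]
Distinct good nodes of $G'$ have distinct neighborhoods. After discarding $o(N)$ further nodes, $\pi$ is thus injective, and we extend it to a permutation.

Let $(a,b)\in\D_1(G)$, where neither $a$ nor $\pi^{-1}b$ is exceptional. Then $a\in\mathcal N_G(b)=\mathcal N_{G'}(\pi^{-1}b)$. Hence $\pi^{-1}b\in\mathcal N_{G'}(a)=\mathcal N_G(\pi a)$, and in particular $\pi^{-1}b\ne a$. By Lemma~\ref{L:asym} and the definition of $\mathcal T_N$, the permutation $\pi$ moves $o(N)$ nodes. So $\Delta(G,G')=o(N)$, again a contradiction.
\end{pf}

\subsection{Recovering the network}\label{Ss:recover}

The estimator uses most of the topics to form a list of networks. With the remaining topics it selects one network from the list, by a minimum-distance test in the style of Yatracos~\cite{Yatracos}.
\smallskip

\noindent{\bf Proof of Theorem~\ref{T:main}(b) in model (F):}
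Fix $\zeta>0$. We construct an estimator with $\Prob(\Delta(\hat G,G)>\zeta N)\le\zeta+o(1)$, uniformly in the rules. Letting $\zeta$ decrease slowly with $N$ then proves the claim. The construction uses constants $\eta$, $\tau$, and $\eta'$, chosen sufficiently small in this order.

\emph{Splitting.} Send each topic independently to a second batch with probability $\epsilon/(2+2\epsilon)$, and otherwise to a first batch. Since $0\le\I_k\le\log q$, Chebyshev's inequality shows that w.h.p.\ the information per node is at least $\frac d2\log N$ in the first batch and at least $\frac{\epsilon d}8\log N$ in the second. Condition on such a split. Pad both batches with constant snapshots to size $M$, and call them $\Y^1$ and $\Y^2$. By part (a),
\[
H(G|\Y^1)=o(N\log N).
\]
By \eqref{E:fano}, a transposition changes $\TC(\mu_{G,\phi})$ by $O(\log N)$. Lemma~\ref{L:homog}(i) then shows that w.h.p.\ the rules of the second batch satisfy
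\begin{equation}\label{E:holdout}
\textstyle\sum_k\TC(\mu_{G,\phi_k})\ge2cNM,
\end{equation}
where $c>0$ depends only on the fixed constants. Take $\mathcal T_N$ and $\delta$ from Proposition~\ref{P:ident} for these $c$ and $\zeta$.

\emph{Listing.} Consider all $M$-tuples of rules in $\Phi_{\eta'}$, and all arrays $\Y'$ within Hamming distance $\sqrt{\eta'}NM$ of $\Y^1$. Let $\mathcal L$ be the set of graphs that have posterior probability at least $e^{-\tau N\log N}$ for some such rules and some such array of positive probability. For $\eta'$ small and $N$ large,
\[
|\mathcal L|\le|\Phi_{\eta'}|^M\,e^{NM\psi(\sqrt{\eta'})}\,e^{\tau N\log N}\le e^{2\tau N\log N}.
\]
By Lemma~\ref{L:net}, we can couple $\Y^1$ with snapshots $\Y'$, generated on $G$ by rules in $\Phi_{\eta'}$, at expected distance at most $\eta'NM$. By \eqref{E:fano}, $H(G|\Y')\le NM\psi(\eta')+o(N\log N)$. Two applications of Markov's inequality give
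\[
\Prob(G\notin\mathcal L)\le\sqrt{\eta'}+C_0\psi(\eta')/\tau+o(1)\le\zeta+o(1).
\]

\emph{Selecting.} A \emph{candidate} $v$ consists of a graph in $\mathcal L\cap\mathcal T_N$ and an $M$-tuple of rules in $\Phi_\eta$. It specifies laws $\mu^v_1,\dots,\mu^v_M$ for the second batch. By Kantorovich duality, each pair of candidates has a test function $f$, which is $1$-Lipschitz for the Hamming distance, with
\[
\E_vf-\E_{v'}f=\textstyle\sum_kW(\mu^v_k,\mu^{v'}_k).
\]
Choose the candidate $\hat v$ that minimizes $\max_f|f(\Y^2)-\E_vf|$, where the maximum is over all these tests. Let $\hat G$ be its graph. If there is no candidate, output any graph.

There are at most $e^{6\tau N\log N}$ tests, and given $G$ they are independent of $\Y^2$. One label changes $f(\Y^2)$ by at most $m$. By the bounded differences inequality~\cite{BLM}, each test deviates from its true conditional mean by more than $\eta NM$ with probability at most $2\exp(-2\eta^2NM/m^2)$. For $\tau$ small, w.h.p.\ no test does so.

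Suppose in addition that $G\in\mathcal L\cap\mathcal T_N$. The candidate formed by $G$ and the approximations of the true rules has discrepancy at most $2\eta NM$, and hence so does $\hat v$. The test for these two candidates and the triangle inequality give
\[
\textstyle\sum_kW(\mu_{G,\phi_k},\mu^{\hat v}_k)\le5\eta NM .
\]
By \eqref{E:holdout}, at least $cM/\log q$ topics have $\TC(\mu_{G,\phi_k})\ge cN$. One of them has $W(\mu_{G,\phi_k},\mu_k^{\hat v})\le5\eta N(\log q)/c$, which is at most $\delta N$ for $\eta$ small. Proposition~\ref{P:ident} yields $\Delta(\hat G,G)\le\zeta N$.\hfill$\blacksquare$
\medskip

It remains to treat real opinions. Let $1/\delta$ be an integer, at least $2$. Obtain $\Z$ by rounding each entry of $\Y$ to the nearest point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. The rounded snapshots follow model (F). We denote their information per node by $\I^\delta_k$.

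\begin{lemma}\label{L:round}
\emph{In model (R), $0\le\I_k-\I_k^\delta\le C\delta$ and $I(G;\Y|\Z)\le C\delta NM$, where $C$ depends only on $\kappa$.}
\end{lemma}
\begin{pf}
Consider one snapshot $\y$ and its rounding $\mathbf z$. Let $\y'$ be $\mathbf z$ plus independent noise that is uniform on $[-\delta/2,\delta/2]^N$. The fourth moment bound gives $\E\|\y-\y'\|^2=O(\delta^2N)$. For the density $f$ of $\y$ given $G$,
\[
|\log f(\y)-\log f(\y')|\le\kappa\big(\|\y\|+\|\y'\|+\sqrt N\big)\|\y-\y'\|,
\]
and the right side has mean $O(\delta N)$. Hence
\begin{align*}
H(\mathbf z|G)+N\log\delta&=H(\y'|G)\le-\E\log f(\y')\\
&\le H(\y|G)+O(\delta N).
\end{align*}
This says that $H(\y|\mathbf z,G)\ge N\log\delta-O(\delta N)$.

In the other direction, a bounded rounding cell has conditional entropy at most $\log\delta$. Each of the two unbounded cells has probability $p=O(\delta^4)$. By the Gaussian maximum entropy bound, it contributes at most $\frac p2\log\frac{2\pi e\sqrt\kappa}{p\delta^2}\le O(\delta)$ to $H(y_a|z_a)-\log\delta$. Thus $\sum_aH(y_a|z_a)\le N\log\delta+O(\delta N)$.

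Both $H(\y|\mathbf z)$ and $\sum_aH(y_a|z_a,G)$ lie between $H(\y|\mathbf z,G)$ and $\sum_aH(y_a|z_a)$. The lemma now follows from
\begin{align*}
N(\I_k-\I_k^\delta)&=\textstyle\sum_aH(y_a|z_a,G)-H(\y|\mathbf z,G),\\
I(G;\Y|\Z)&\le\textstyle\sum_k\big[H(\y_k|\mathbf z_k)-H(\y_k|\mathbf z_k,G)\big],
\end{align*}
where the first line refers to snapshot $k$.
\end{pf}

\noindent{\bf Proof of Theorem~\ref{T:main} in model (R):}
For (a), apply the finite case to $\Z$ and let $\delta\to0$. For (b), choose $\delta$ so small that $\sum_k\I_k^\delta\ge(1+\epsilon/2)\frac d2\log N$, and run the estimator on $\Z$.

For (c), it again suffices to show that the posterior given $\Y$ is diffuse. If it is not, then along a subsequence the set $S$ in \eqref{E:S} has $\E|S|\ge\theta n_\ell$ and
\begin{align*}
H(S|\Z)&\le H(S|\Y)+I(G;\Y|\Z)+H(S|G)\\
&\le C\delta NM+O(N).
\end{align*}
Apply Proposition~\ref{P:zeroone} to $\Z$, recalling that its constant does not depend on the alphabet. Choosing first $\eta$ and then $\delta$ small gives $H(G|\Z)\le\frac{\epsilon d}4N\log N$ for large $N$ in the subsequence. This contradicts part (a) for $\Z$.\hfill$\blacksquare$

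\section{EXAMPLES}\label{S:examples}

We apply Theorem~\ref{T:main} to four kinds of dynamics. In each case the durations are at most a fixed $T$, and the parameters may differ between topics.

\smallskip
\noindent{\bf Switched consensus.} Let $\mathbf x\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and
\[
\y=\mathbf H\mathbf x,\qquad\mathbf H=\textstyle\prod_t(\mathbf I-\alpha_t\mathbf L_t).
\]
Here $\mathbf L_t$ is the Laplacian of $G$ with i.i.d.\ edge weights in $[0,1]$, drawn afresh in each round and not observed. Weights in $\{0,1\}$ model link failures. Assume that $0\le\alpha_t\le\bar\alpha$ for a fixed $\bar\alpha<1/(2d)$, and that $\sigma$ lies in a compact subset of $(0,\infty)$. Given $G$, the snapshot is a mixture of centered Gaussians whose covariances have eigenvalues in $\sigma^2[(1-2d\bar\alpha)^{2T},1]$. Hence (R) holds.

Suppose also that $\alpha_1$ and the mean weight $\bar w$ in the first round are bounded below. All factors of $\mathbf H$ are nonnegative, with diagonal entries at least $1/2$. Neighboring opinions therefore have covariance at least $\sigma^24^{-T}\alpha_1\bar w$. By the fourth moment bound and Pinsker's inequality, their mutual information is bounded below. Summing over a maximal matching bounds $\I_k$ below, and Lemma~\ref{L:round} bounds it above. The transition thus occurs at $M=\Theta(\log N)$. If all topics follow the same rule, it occurs at $M\sim d\log N/(2\I_1)$.

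\smallskip
\noindent{\bf Gossip and other protocols.} Voter and majority dynamics, quantized consensus, and any local protocol recorded on a finite scale fall under (F). Any real-valued rule with bounded fourth moments falls under (R) once it is observed in independent Gaussian noise of fixed variance $s^2>0$. Indeed, if $\mathbf z$ is the noiseless snapshot, then $\|\nabla\log f(\y)\|\le(3\|\y\|+4\E\|\mathbf z\|)/s^2$ by~\cite[Prop.~2]{PW}. This includes bounded-confidence dynamics, and gossip along a locally chosen random matching in each round.

\smallskip
\noindent{\bf Nonlinear consensus.} With the same inputs and rates as in the first example, let
\[
x_a[t]=x_a[t-1]+\alpha_t\textstyle\sum_bA_{ab}\,g\big(x_b[t-1]-x_a[t-1]\big),
\]
where $g$ is odd and $C^2$, with $|g'|,|g''|\le1$. Each round is a bi-Lipschitz diffeomorphism fixing $\mathbf 0$. Its Jacobian is $\mathbf I-\alpha_t\mathbf L_t$, where $\mathbf L_t$ now has weights $g'(x_b[t-1]-x_a[t-1])$. The partial derivatives of the log-determinant are bounded, so a change of variables verifies (R) and gives
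\[
\I_k=H(y_1|G)-H(x_1[0])-\frac1N\sum_t\E\log\det(\mathbf I-\alpha_t\mathbf L_t).
\]
The information in a topic is thus the contraction of volume per node, plus the change in the entropy of a single opinion. The choice $g(x)=x$ gives the model of~\cite{SSJ}, restricted to these rates.

\smallskip
\noindent{\bf Pairwise independent opinions.} Let each agent hold a uniform bit, and report that bit together with the parity of its neighbors' bits. The reports of any two good nodes are independent, so their covariance says nothing about whether they are linked. However, $H(y_a|G)=2\log2-o(1)$ and $H(\y|G)=N\log2$, so $\I_k\to\log2$. The estimator of Theorem~\ref{T:main} succeeds with $(1+\epsilon)\frac d2\log_2N$ topics, for any fixed $\epsilon>0$, without being told that parities are involved. With $(1-\epsilon)\frac d2\log_2N$ topics every estimator fails.

\section{CONCLUSION}\label{S:concl}

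For random regular networks and homogeneous local dynamics of bounded duration, observed in model (F) or (R), we have shown that the total correlation of $O(\log N)$ snapshots decides whether the topology can be recovered. The transition is from no correlation to almost exact recovery, and its location does not depend on whether the dynamics is known.

Several problems remain open:
(i) determining for which dynamics the threshold can be reached in polynomial time;
(ii) locating the threshold for recovering every edge;
(iii) treating weighted or irregular networks, where some parts may become visible before others; and
(iv) allowing the durations to grow with $N$.

\begin{thebibliography}{99}

\bibitem{JLM} A.~Jadbabaie, J.~Lin, and A.~S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

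\bibitem{SSJ} S.~Segarra, M.~T. Schaub, and A.~Jadbabaie, ``Network inference from consensus dynamics,'' arXiv:1708.05329, 2017.

\bibitem{Zhu} Y.~Zhu, M.~T. Schaub, A.~Jadbabaie, and S.~Segarra, ``Network inference from consensus dynamics with unknown parameters,'' arXiv:1908.01393, 2019.

\bibitem{Templates} S.~Segarra, A.~G. Marques, G.~Mateos, and A.~Ribeiro, ``Network topology inference from spectral templates,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~3, 2017.

\bibitem{LogSpecT} S.~Liu, L.~Zhu, and A.~M.-C. So, ``LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees,'' arXiv:2305.01379, 2023.

\bibitem{SW} N.~Santhanam and M.~J. Wainwright, ``Information-theoretic limits of selecting binary graphical models in high dimensions,'' arXiv:0905.2639, 2009.

\bibitem{MVL} S.~Misra, M.~Vuffray, and A.~Y. Lokhov, ``Information theoretic optimal learning of Gaussian graphical models,'' arXiv:1703.04886, 2017.

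\bibitem{DWXY} J.~Ding, Y.~Wu, J.~Xu, and D.~Yang, ``Consistent recovery threshold of hidden nearest neighbor graphs,'' arXiv:1911.08004, 2019.

\bibitem{HouLiu} Z.~Hou and J.~Liu, ``Recovery thresholds for hidden weighted sparse graphs,'' arXiv:2606.14335, 2026.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{Wormald} N.~C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1999.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

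\bibitem{AP} T.~Austin and M.~Podder, ``Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees,'' \emph{J. Stat. Phys.}, vol.~170, 2018.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{KT} J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.

\bibitem{RM} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{DS} P.~Diaconis and M.~Shahshahani, ``Generating a random permutation with random transpositions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, 1981.

\bibitem{GW} O.~Goldreich and A.~Wigderson, ``Robustly self-ordered graphs: Constructions and applications to property testing,'' in \emph{Proc. CCC}, 2021.

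\bibitem{FTN} A.~Fig\`a-Talamanca and C.~Nebbia, \emph{Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees}. Cambridge Univ. Press, 1991.

\bibitem{Yatracos} Y.~G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, vol.~13, 1985.

\end{thebibliography}
\end{document}
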